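# How Far May the Number of Local Steps Vary in the Gradient-Based Primal-Dual Method of Multipliers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-based primal-dual method of multipliers (GPDMM) converges linearly for every fixed number $K$ of client gradient steps. We ask what happens when this number changes from one iteration to the next. With the penalty recommended by the method's authors, the tolerable variation is of order exactly $\sqrt K$. If every count stays within $\sqrt K/12$ of $K$, GPDMM converges linearly on all smooth strongly convex problems, whatever the condition number and however the counts are chosen. For large $K$, a periodic variation of $\pm1.56\sqrt K$ makes it diverge on scalar quadratics. For independent random counts and small penalties we find the exact boundary. Mean-square convergence is guaranteed if the variance of the count is below its mean, and it can fail if the variance is above its mean. Finally, a one-line change at the client side restores convergence for all schedules without extra communication.

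## I. Introduction

In optimisation over a centralised network, each client usually takes several gradient steps between two exchanges with the server. The number of steps completed before a deadline depends on the load of the device, so it rarely stays constant [4].

Existing guarantees for uneven local work fall roughly into three groups. The first rescales stepsizes or updates by the number of steps, as in FedNova [5] and FedLin [6]. The second treats the local steps as an inexact proximal evaluation. It requires summable errors [7], a prescribed local accuracy [8], [9], or sufficiently many steps [10]. The third builds a specific distribution of the counts into the method, as ProxSkip [11] and GradSkip [12] do with the geometric distribution.

GPDMM was proposed by Zhang, Niwa and Kleijn [1] as an inexact form of PDMM [2], whose centralised version is FedSplit [3]. Inexact FedSplit can be biased [1], and it has been observed to diverge [6], even with a fixed count. In GPDMM each client resumes from its previous local iterate. By [1, Theorem 1], the method then converges linearly for every fixed count $K\ge1$ and every penalty $\rho>0$, with no accuracy requirement. Since each count is safe on its own, one might expect any mixture of counts to be safe. The results above do not decide this, and we know of no work that raises the question.

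We give three answers. Firstly, with the penalty $\rho=1/(K\eta)$ of [1], where $\eta$ is the stepsize, the largest safe deviation from $K$ lies between $\lfloor\sqrt K/12\rfloor$ and $(1.558+o(1))\sqrt K$. The guarantee covers non-quadratic functions and adversarial, client-specific counts. Its tolerance does not depend on the condition number.

Secondly, no adversary is needed for failure. For random counts and small $\rho$, the boundary of mean-square stability is the Poisson relation "variance equals mean". With the penalty of [1] and large $K$, mean-square divergence already occurs when the counts are uniform on $\{1,\dots,K\}$.

Thirdly, normalising the point that a client carries to the next iteration removes the instability. The client need not know its count in advance.

Three earlier ideas are used. The convergence proof compares the current iterate with exponentially weighted past iterates, in the manner of Zames–Falb multipliers [13], [14]. The periodic counterexample is a parametric resonance [15, §25]. The repair borrows the normalisation idea of [5], but applies it to the client's memory instead of its message.

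## II. Problem Description

**Notation:** For a stacked vector $a=(a_1,\dots,a_m)$, let $a^\parallel$ be its orthogonal projection onto $\{a_1=\dots=a_m\}$, and let $a^\perp=a-a^\parallel$. When the iteration index $r$ is dropped, a superscript $+$ marks iteration $r+1$. We write $\operatorname{av}(a_k)=\frac1n\sum_{k=1}^na_k$.

**Problem settings:** The network minimises $\sum_{i=1}^mf_i(x)$ over $\mathbb R^d$. Given $\eta$, a problem is *admissible* if every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L<1/\eta$. This is the hypothesis of [1, Theorem 1]. We translate the minimiser to $x^\star=0$.

**GPDMM with varying counts:** Initially $p_i^1=x_s^1$ and $\lambda_{s|i}^1=0$. At iteration $r$, client $i$ sets $x_0=p_i^r$ and takes $n=K_i^r\ge1$ steps

$$x_k=x_{k-1}-\frac{\nabla f_i(x_{k-1})+\rho(x_{k-1}-x_s^r)+\lambda_{s|i}^r}{1/\eta+\rho}.$$

It forms $\bar x_i^r=\operatorname{av}(x_k)$ and keeps $p_i^{r+1}=x_n$. The remaining updates are

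$$\lambda_{i|s}^{r+1}=\rho(x_s^r-\bar x_i^r)-\lambda_{s|i}^r,\qquad x_s^{r+1}=\frac1m\sum_i\big(\bar x_i^r-\lambda_{i|s}^{r+1}/\rho\big),$$

$$\lambda_{s|i}^{r+1}=\rho(\bar x_i^r-x_s^{r+1})-\lambda_{i|s}^{r+1}.$$

The parameters $\eta$ and $\rho$ are constant. We call $\{K_i^r\}$ the *schedule*. Taking $K_i^r\equiv K$ and $\rho=1/(K\eta)$ gives [1, Alg. 1].

**A scaled form:** Put

$$\ell=\frac1{\eta\rho},\qquad\sigma=\frac\mu\rho,\qquad\theta=\frac{\ell}{\ell+1},$$

$$\phi_i(x)=\frac{f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle}{\rho},\qquad z_i=x_s-\frac{\lambda_{s|i}+\nabla f_i(0)}{\rho}.$$

Each $\phi_i$ is $\sigma$-strongly convex and $\ell$-smooth, with minimum value $0$ at $0$. For one client, write $g_k=\nabla\phi(x_k)$, $e_k=z-x_k$ and $h=z-\bar x$. The local step becomes

$$\ell(x_k-x_{k-1})=e_k-g_{k-1}.\tag1$$

Since $\sum_i\nabla f_i(0)=0$, the remaining updates become, in stacked form,

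$$z=\bar x+h,\qquad z^+=(\bar x-h)^\parallel-(\bar x-h)^\perp.\tag2$$

The server estimate $x_s$ is the mean of the $z_i$, because $\sum_i\lambda_{s|i}=0$ throughout. For $c>0$ define $V_c=\frac14\|z\|^2+\frac c2\|p\|^2$. Then $m\|x_s\|^2\le4V_c$, and (2) gives

$$\tfrac14\|z^+\|^2-\tfrac14\|z\|^2=-\langle h,\bar x\rangle.\tag3$$

The Bregman divergence $D(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle$ satisfies the standard bounds

$$\tfrac1{2\ell}\|\nabla\phi(a)-\nabla\phi(b)\|^2\le D(a,b)\le\tfrac\ell2\|a-b\|^2.\tag4$$

The counterexamples perturb the limiting case $\phi=0$. There (1) gives $e_k=\theta^k(z-p)$, so

$$p^+=p+\beta_n(z-p),\quad h=\alpha_n(z-p),\qquad\beta_n=1-\theta^n,\quad\alpha_n=\frac{\ell\beta_n}{n}.\tag5$$

## III. Convergence Analysis for Arbitrary Schedules

**Two identities for each local step:** The first identity below is a form of [1, Lemma 1] with its slack retained.

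**Lemma 1.** *For every $u\in\mathbb R^d$,*

$$\tfrac\ell2\big(\|x_k-u\|^2-\|x_{k-1}-u\|^2\big)=\langle e_k,x_k-u\rangle-\phi(x_k)+\phi(u)-B_k(u),\tag6$$

$$\tfrac\ell2\big(\|x_k\|^2-\|x_{k-1}\|^2\big)=\langle e_k,x_k\rangle-t_{k-1}-\tfrac1{2\ell}\|e_k\|^2,\tag7$$

*where $B_k(u)\ge D(u,x_{k-1})$ and $t_k=\langle g_k,x_k\rangle-\frac1{2\ell}\|g_k\|^2\ge\phi(x_k)$.*

*Proof.* The inner product of (1) with $x_k-u$ gives (6) with

$$B_k(u)=D(u,x_{k-1})+\tfrac\ell2\|x_k-x_{k-1}\|^2-D(x_k,x_{k-1}).$$

Taking squared norms in $x_k-e_k/\ell=x_{k-1}-g_{k-1}/\ell$ gives (7). Both inequalities follow from (4). ∎

Let $s^2=\operatorname{av}\|x_k-\bar x\|^2$ be the spread of the local iterates. Averaging (6) at $u=0$, and averaging (7), gives

$$\tfrac{\ell}{2n}\big(\|x_n\|^2-\|p\|^2\big)=\langle h,\bar x\rangle-s^2-S,\qquad S\ge\max\big\{\tfrac\sigma2\|\bar x\|^2,\tfrac1{2\ell}\|h\|^2\big\}.\tag8$$

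For constant $n$, (3) and (8) show that $V_{\ell/n}$ decreases. This is the mechanism behind the analysis in [1]. When $n$ varies, so does the weight $\ell/n$, and (8) no longer telescopes.

**An inequality for a whole iteration:** For the rest of this section $\rho=1/(K\eta)$, so that $\ell=K$.

**Lemma 2.** *Let $K\ge144$ and $|n-K|\le\sqrt K/12$. There are a vector $b$ with $\|b\|\le s/(3\sqrt K)$ and a function $R(u)\ge s^2$ such that, for every $u$,*

$$\tfrac12\|p^+-u\|^2-\tfrac12\|p-u\|^2\le\langle h+b,\bar x-u\rangle-\phi(\bar x)+\phi(u)-\tfrac78R(u),\tag9$$

$$\|h-\nabla\phi(u)\|^2+\|h-\nabla\phi(\bar x)\|^2\le3KR(u).\tag{10}$$

*Proof.* See Appendix A. ∎

At $u=0$, the error $\langle b,\bar x\rangle$ has to be absorbed by strong convexity. On its own, this yields a tolerance that vanishes with $\mu$. We therefore first let $u$ range over past values of $\bar x$, which bounds $\sum_rs_r^2$ independently of $\mu$.

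**Linear convergence results:**

**Theorem 1.** *Let $K\ge144$, $\rho=1/(K\eta)$, and $|K_i^r-K|\le\sqrt K/12$ for all $i$ and $r$. On every admissible problem,*

$$V_1^r\le\Lambda\,(1-1/\Lambda)^{r-1}V_1^1,\qquad\Lambda=4K\Big(1+\frac8{K^2\eta\mu}\Big)^2.$$

*Proof.* See Appendix B. ∎

For $K<144$ the condition on the counts forces a constant schedule, which [1] covers. If $K$ is of order $(\eta\mu)^{-1/2}$, then so is $\Lambda$. This is the square-root dependence on the condition number known from [10], [11], here under adversarial counts.

**Divergence results:** Define

$$\nu=\frac{3-\mathrm e}{2(\mathrm e-1)},\qquad a_\star=\pi\sqrt{3\nu}=1.5579\ldots$$

**Theorem 2.** *Fix $a>a_\star$, let $K$ be sufficiently large, and set $\rho=1/(K\eta)$ and $\Delta=\lfloor a\sqrt K\rfloor$. There are integers $m,T$ and an admissible scalar problem*

$$f_1=\dots=f_{m-1}=\tfrac\mu2x^2,\qquad f_m=\tfrac L2x^2,$$

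*with the following property. If all clients alternate between $T$ iterations of $K-\Delta$ steps and $T$ iterations of $K+\Delta$ steps, then $\limsup_r|x_s^r|^{1/r}>1$ whenever $x_s^1\ne0$.*

*Proof.* See Appendix C. ∎

Let $\Delta^\star(K)$ be the largest integer $\Delta<K$ such that all schedules with $|K_i^r-K|\le\Delta$ converge on all admissible problems. The two theorems give

$$\lfloor\sqrt K/12\rfloor\le\Delta^\star(K)\le(a_\star+o(1))\sqrt K.$$

**Remark 1.** The clients in Theorem 2 share both their minimiser and their schedule. The failure is therefore unrelated to the objective inconsistency of [5]. The server estimate oscillates slowly against the dual variable of client $m$, and the schedule drives this oscillation at twice its frequency. The relative variation needed, $\Delta/K$, tends to zero.

## IV. Convergence Analysis for Random Schedules

We now let $\rho$ be a free parameter, as it is in [1, Theorem 1].

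**Theorem 3.** *Let the $K_i^r$ be independent copies of a bounded, non-constant random integer $n\ge1$. There is $\epsilon_0>0$, depending only on the law of $n$, such that the following hold whenever $0<\eta\rho<\epsilon_0$.*

1. *If $\operatorname{Var}n<\mathbb En$, then $\mathbb E\|x_s^r\|^2\to0$ linearly on every admissible problem.*
2. *If $\operatorname{Var}n>\mathbb En$, then $\limsup_r(\mathbb E|x_s^r|^2)^{1/r}>1$ on some admissible scalar quadratic problem whose clients have identical curvature.*

*For all sufficiently large $K$, the conclusion of part 2 also holds when $n$ is uniform on $\{1,\dots,K\}$ and $\rho=1/(K\eta)$.*

*Proof.* See Appendix D. ∎

The critical standard deviation is thus the square root of the mean count, with constant exactly one.

## V. A Version of GPDMM That Tolerates Every Schedule

Let $K_0$ be a lower bound on the counts; $K_0=1$ is always valid. We keep the formulas for the local steps and the messages, and replace $p^+=x_n$ by

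$$p^+=p+\frac{K_0}{n}(x_n-p).\tag{11}$$

This is computed after the local steps end, and it coincides with GPDMM when $n=K_0$.

**Theorem 4.** *Use (11) with any $\rho>0$ and any schedule satisfying $K_i^r\ge K_0$, and let $c=\ell/K_0$. On every admissible problem, $\sum_r\|x_s^r\|^2<\infty$. If also $K_i^r\le K_1$, then*

$$V_c^r\le\Lambda'(1-1/\Lambda')^{r-1}V_c^1,\qquad\Lambda'=\frac{K_1}{K_0}\Big(1+\frac2{\eta\rho}+\frac{2\rho}\mu+\frac4{K_0\eta\mu}\Big).$$

*Proof.* See Appendix E. ∎

## VI. Conclusions

Convergence of GPDMM for each fixed count does not extend to all varying counts. With the recommended penalty, the tolerance to arbitrary variation is of order $\sqrt K$. For random counts and small penalties, mean-square stability is decided by whether the variance exceeds the mean. The rule (11) removes both restrictions.

Three points remain open. The constants $1/12$ and $a_\star$ do not match. Part 1 of Theorem 3 is proved only for small penalties. The divergence in Theorem 3 is in mean square, and we make no almost-sure claim.

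## Appendix A: Proof for Lemma 2

Let $\xi_k=x_k-\bar x$, $E=h-\nabla\phi(\bar x)$, and $C=\langle h,\bar x-u\rangle-\phi(\bar x)+\phi(u)$. Denote the left side of (6) by $A_k$. Expanding (6) around $\bar x$ gives

$$A_k=C+\langle E-(\bar x-u),\xi_k\rangle-R_k,\qquad R_k=\|\xi_k\|^2+D(x_k,\bar x)+B_k(u)\ge0.\tag{12}$$

Set $R=R(u)=\operatorname{av}(R_k)\ge s^2$ and $\delta=n/K-1$. Then $|\delta|\le1/(12\sqrt K)\le1/144$. Since $\operatorname{av}(A_k)=C-R$,

$$\tfrac12\|p^+-u\|^2-\tfrac12\|p-u\|^2=(1+\delta)\operatorname{av}(A_k)=C-R+\delta\operatorname{av}(A_k).\tag{13}$$

**Test weights.** To estimate the last term, define

$$\psi_k=\frac{6(k-1)(n+1-k)}{n^2-1},\qquad\chi_k=K(\psi_k-\psi_{k+1})=\frac{6K(2k-n-1)}{n^2-1}.$$

We have $\psi_1=\psi_{n+1}=0$, $\operatorname{av}(\psi_k)=1$ and $\operatorname{av}(\chi_k)=0$. For $1\le k\le n$ we have $|1-\psi_k|\le1$ and $|\chi_k|\le7$. Moreover,

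$$\operatorname{av}(\psi_k^2)=\frac{6(n^2+1)}{5(n^2-1)}\le\frac54,\qquad\operatorname{av}(\chi_k^2)=\frac{12K^2}{n^2-1}\le\frac{49}4.$$

In particular $\operatorname{av}((\psi_k-1)^2)\le\frac14$. Hence the vector $\zeta=\operatorname{av}((\chi_k+\psi_k-1)\xi_k)$ satisfies $\|\zeta\|\le4s$.

**Proof of (10).** Multiply (1) by $\psi_k$, average, and sum by parts. This gives

$$h=\zeta+\operatorname{av}(\psi_kg_{k-1}).$$

Let $B=\operatorname{av}(B_k(u))$ and $J=\operatorname{av}(D(x_k,\bar x))$. By Cauchy–Schwarz, (4) and $\psi_1=0$,

$$\|h-\nabla\phi(u)\|\le4s+\sqrt{5KB/2},\qquad\|E\|\le4s+\sqrt{5KJ/2}.$$

Now $(4s+\sqrt{5KB/2})^2\le(32+\frac52K)(\frac12s^2+B)\le3K(\frac12s^2+B)$, and the same holds with $J$ in place of $B$. Adding the two bounds proves (10), because $R=s^2+J+B$.

**Proof of (9).** Split $\operatorname{av}(A_k)=\operatorname{av}(\psi_kA_k)+\operatorname{av}((1-\psi_k)A_k)$. Sum the first term by parts and insert (12) in the second:

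$$\operatorname{av}(A_k)=\langle\zeta,\bar x-u\rangle+\tfrac12\operatorname{av}(\chi_k\|\xi_k\|^2)+\big\langle E,\operatorname{av}((1-\psi_k)\xi_k)\big\rangle-\operatorname{av}((1-\psi_k)R_k).$$

By (10), the last three terms have total absolute value at most

$$\tfrac72s^2+\tfrac12s\|E\|+R\le\big(\tfrac92+\tfrac12\sqrt{3K}\big)R.$$

After multiplication by $|\delta|$, this is at most $(\frac1{32}+\frac{\sqrt3}{24})R\le\frac18R$. Thus (13) gives (9) with $b=\delta\zeta$, which does not depend on $u$. ∎

## Appendix B: Proof for Theorem 1

Vectors are now stacked, $\Phi(x)=\sum_i\phi_i(x_i)$, and $s^2$ and $R$ are summed over the clients. Lemma 2 holds in this form. We also have

$$\|p^+-\bar x\|^2\le1.01Ks^2,\tag{14}$$

since $\|\xi_n\|^2\le ns^2$ for each client. The argument allows any initial state $(z^1,p^1)$.

**Step 1: averages over the past.** Let $\epsilon=1/(10K)$. For a sequence $a^0,a^1,\dots$, define

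$$M_1[a]=a^0,\qquad M_{r+1}[a]=(1-\epsilon)M_r[a]+\epsilon a^r.$$

Thus $M_r[a]$ is a convex combination of the $a^\tau$ with $\tau<r$. Set $\bar x^0=0$ and $h^0=z^1$, and define

$$U^r=M_r[\bar x],\qquad H^r=M_r[h^\perp],\qquad E^\tau=h^\tau-\nabla\Phi(\bar x^\tau).$$

At every iteration,

$$(2-\epsilon)U^\perp=\epsilon(H-z^\perp).\tag{15}$$

Indeed, both sides vanish at $r=1$. If (15) holds at $r$, then (2) gives

$$(2-\epsilon)(U^+)^\perp=\epsilon\big[(1-\epsilon)(H-h^\perp)+\bar x^\perp\big]=\epsilon\big[H^+-(z^+)^\perp\big].$$

**Step 2: an identity for the server.** Let $Z=(\|z-U^\parallel\|^2-\|H\|^2)/(4-2\epsilon)$ and $y=\bar x-U$. The vector $z^\parallel-U^\parallel$ changes from $y^\parallel+h^\parallel$ to $(1-\epsilon)y^\parallel-h^\parallel$. Its squared norm therefore changes by

$$-(4-2\epsilon)\big(\langle h^\parallel,y^\parallel\rangle+\tfrac\epsilon2\|y^\parallel\|^2\big).$$

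The quantity $\|z^\perp\|^2-\|H\|^2$ changes by

$$-4\langle h^\perp,\bar x^\perp\rangle-2\epsilon\langle h^\perp,h^\perp-H\rangle+\epsilon(2-\epsilon)\|h^\perp-H\|^2.$$

By (15), $\epsilon(h^\perp-H)=-\epsilon\bar x^\perp-(2-\epsilon)U^\perp$. Substituting and adding, we obtain

$$Z^+-Z=-\langle h,y\rangle-\tfrac\epsilon2\|y^\parallel\|^2+\tfrac\epsilon2\|h^\perp-H\|^2.\tag{16}$$

**Step 3: the spreads are square summable.** Define

$$W^r=Z^r+\tfrac12\|p^r-U^r\|^2+\epsilon^{-1}M_r[\Phi(\bar x)]+M_r[\|E\|^2].$$

Jensen's inequality and (4) give $\|H^r\|^2\le4KM_r[\Phi(\bar x)]+2M_r[\|E\|^2]$. Hence $W^r\ge0$. Also $W^1\le\frac32\|z^1\|^2+\frac12\|p^1\|^2\le6V_1^1$.

Fix $r$. Let $t=\|y\|/\sqrt K$ and $\mathcal R=M_r[R(\bar x^\tau)]\ge s^2$, where $M_r$ averages over $\tau$. The left side of (9) is affine in $u$. Averaging (9) over $u=\bar x^\tau$ therefore gives

$$\tfrac12\|p^+-U\|^2-\tfrac12\|p-U\|^2\le\langle h,y\rangle-\Phi(\bar x^r)+M_r[\Phi(\bar x)]-\tfrac78\mathcal R+\tfrac13st.\tag{17}$$

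Moving the reference from $U$ to $U^+=U+\epsilon y$ and using (14),

$$\tfrac12\|p^+-U^+\|^2-\tfrac12\|p^+-U\|^2=-\epsilon(1-\tfrac\epsilon2)\|y\|^2-\epsilon\langle p^+-\bar x,y\rangle\le-0.099t^2+0.101st.\tag{18}$$

Since $h^r-h^\tau=(h^r-\nabla\Phi(\bar x^\tau))-E^\tau$, we have

$$\tfrac\epsilon2\|h^\perp-H\|^2\le\epsilon M_r[\|h^r-\nabla\Phi(\bar x^\tau)\|^2]+\epsilon M_r[\|E\|^2].$$

The last term of $W$ changes by $\epsilon\|E^r\|^2-\epsilon M_r[\|E\|^2]$. By (10), this change and the last term of (16) sum to at most $3K\epsilon\mathcal R=0.3\mathcal R$.

The third term of $W$ changes by $\Phi(\bar x^r)-M_r[\Phi(\bar x)]$, which cancels the function values in (17). Altogether,

$$W^+-W\le-0.575\,\mathcal R+0.435\,st-0.099\,t^2\le-\Big(0.575-\frac{0.435^2}{0.396}\Big)s^2\le-\frac{s^2}{11}.$$

Consequently,

$$\sum_{r\ge1}s_r^2\le66V_1^1.\tag{19}$$

**Step 4: linear convergence.** Add (3) to (9) at $u=0$. Use $\Phi(\bar x)\ge\frac\sigma2\|\bar x\|^2$ and $\langle b,\bar x\rangle\le\frac\sigma4\|\bar x\|^2+s^2/(9K\sigma)$. With $G=\frac\sigma4\|\bar x\|^2+\frac78R(0)$, this gives

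$$V_1^+-V_1\le-G+\frac{s^2}{9K\sigma}.$$

By (19), $\sum_rG^r\le(1+\frac8{K\sigma})V_1^1$. Next, (2), (10) and (14) yield

$$V_1^+\le\tfrac32\|\bar x\|^2+\tfrac12\|h\|^2+\|p^+-\bar x\|^2\le\tfrac32\|\bar x\|^2+2.51KR(0)\le\big(\tfrac6\sigma+3K\big)G.$$

Since $\sigma=K\eta\mu$, it follows that $\sum_{r\ge1}V_1^r\le\Lambda V_1^1$.

The argument can be restarted at any iteration. So the tails $\mathcal T_r=\sum_{\tau\ge r}V_1^\tau$ satisfy $\mathcal T_r\le\Lambda(\mathcal T_r-\mathcal T_{r+1})$. Hence $V_1^r\le\mathcal T_r\le(1-1/\Lambda)^{r-1}\Lambda V_1^1$. ∎

## Appendix C: Proof for Theorem 2

Let $\varepsilon=K^{-1/2}$ and $\delta=\Delta/K=a\varepsilon+O(\varepsilon^2)$. All implied constants depend only on $a$. Choose

$$T=\big\lceil\pi\sqrt{\nu K/12}\big\rceil,\qquad m=\Big\lceil\frac{16T^2}{3\pi^2}\Big\rceil,\qquad w=\frac1m,\qquad\omega=\sqrt{4w/3}.$$

Then $\omega$ is of exact order $\varepsilon$, and $\omega T=\pi/2+O(\varepsilon^2)$. Index the iterations of one period by $r=0,\dots,2T-1$. The count is $K(1+\delta_r)$, where $\delta_r=-\delta$ for $r<T$ and $\delta_r=\delta$ otherwise.

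**The limiting problem.** First take $\mu=0$ and $L=1/\eta$. Clients $1,\dots,m-1$ have equal states and obey (5). For client $m$, (1) gives $x_k=z_m/(K+1)$ for all $k\ge1$. Hence $\bar x_m-h_m=-\varkappa z_m$, where $\varkappa=(K-1)/(K+1)$.

Write $x=x_s$, $q=(1-w)p_1$, $j=wz_m$ and $y=x-q$. Then $(1-w)(z_1-p_1)=y-j$. Dropping the index of $\alpha_n$ and $\beta_n$, (2) and (5) give

$$q^+=q+\beta(y-j),\qquad x^+=x-2\alpha(y-j)-(1+\varkappa)j,\qquad j^+=\varkappa j+2wx^+.\tag{20}$$

With $\beta_\ast=1-1/\mathrm e$, we have

$$2\alpha+\beta=3\beta_\ast+O(\varepsilon),\qquad\beta-\alpha=\beta_\ast\delta_r+O(\varepsilon^2),\qquad\nu+\tfrac32=1/\beta_\ast.$$

Introduce the coordinates

$$P=\frac{x+2q}3,\qquad I=\frac{2j}{3\omega},\qquad Q=\frac y\omega+\nu I.$$

Then $x=P+\frac23y$ and $y-j=\omega(Q-I/\beta_\ast)$. From (20), $I^+=\varkappa I+\omega x^+$ and

$$y^+/\omega=(1-3\beta_\ast)Q-\nu I+O(\varepsilon)(|I|+|Q|).$$

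Setting $\gamma=2/K+\frac23\nu\omega^2$, we obtain

$$\begin{aligned}P^+&=P-\omega(1+\tfrac23\delta_r)I+O(\varepsilon^2|Q|+\varepsilon^3|I|),\\ I^+&=\omega P+(1-\omega^2-\gamma)I+O(\varepsilon^2|Q|+\varepsilon^3|I|),\\ Q^+&=(1-3\beta_\ast)Q+O(\varepsilon)(|P|+|I|+|Q|).\end{aligned}$$

Note that $|1-3\beta_\ast|<0.9$. For $\zeta=P+\mathrm iI$, the first two equations read

$$\zeta^+=\mathrm e^{\mathrm i\omega}\zeta+\big(\tfrac{\mathrm i}3\omega\delta_r-\tfrac\gamma2\big)(\zeta-\bar\zeta)+\tfrac{\omega^2}2\bar\zeta+O(\varepsilon^2|Q|+\varepsilon^3|\zeta|).\tag{21}$$

**One period.** Let $N=\max(|P|,|I|,|Q|,|p_m|)$ at the start of the period. Each iteration multiplies $\max(|\zeta|,|Q|)$ by at most $1+O(\varepsilon^2)$. For $r\le2T=O(1/\varepsilon)$, it follows that

$$|Q_r|\le0.9^rN+O(\varepsilon N),\qquad\zeta_r=\mathrm e^{\mathrm i\omega r}\zeta_0+O(\varepsilon N).$$

The remainders in (21) thus sum to $O(\varepsilon^2N)$. Replacing $\zeta_r$ by $\mathrm e^{\mathrm i\omega r}\zeta_0$ in the two perturbation terms also costs $O(\varepsilon^2N)$ in total.

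Over one period $\sum_r\delta_r=0$. Comparison with integrals gives

$$\sum_r\mathrm e^{-2\mathrm i\omega r}=O(1),\qquad\omega\sum_r\delta_r\mathrm e^{-2\mathrm i\omega r}=2\mathrm i\delta+O(\varepsilon^2).$$

Multiplying (21) by $\mathrm e^{-\mathrm i\omega(r+1)}$ and summing therefore yields

$$\zeta_{2T}=-(1-\gamma T)\zeta_0-\tfrac23\delta\,\bar\zeta_0+O(\varepsilon^2N).$$

By the choice of $T$,

$$\gamma T=\frac{2T}K+\frac{\pi^2\nu}{6T}+O(\varepsilon^3)=\tfrac23a_\star\varepsilon+O(\varepsilon^2).$$

Also $p_m^+=j/(w(K+1))=O(\varepsilon N)$. Hence the linear map of one period satisfies

$$\begin{aligned}P'&=-\big(1+\tfrac23(a-a_\star)\varepsilon\big)P+O(\varepsilon^2N),\\ I'&=-\big(1-\tfrac23(a+a_\star)\varepsilon\big)I+O(\varepsilon^2N),\\ |Q'|+|p_m'|&=O(\varepsilon N).\end{aligned}\tag{22}$$

**Passing to an admissible problem.** For fixed $K$, this $4\times4$ matrix is continuous in $(\mu,L)$. Choose $0<\mu<L<1/\eta$ so that its entries change by at most $\varepsilon^2$. Then (22) remains valid.

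For large $K$, (22) maps the cone $\{\max(|I|,|Q|,|p_m|)\le2|P|\}$ into itself. On this cone,

$$|P'|\ge\big(1+\tfrac13(a-a_\star)\varepsilon\big)|P|,\qquad x_s=(1+O(\varepsilon))P.$$

The initialisation has $z_i=p_i=x_s^1$ for every client. This gives $P=(1-\frac23w)x_s^1$, $p_m=x_s^1$ and $I,Q=O(\varepsilon|x_s^1|)$, which is a nonzero point of the cone. Thus $|x_s|$ grows exponentially at the ends of the periods. ∎

## Appendix D: Proof for Theorem 3

Let $\alpha=\alpha_n$ and $\beta=\beta_n$ be as in (5). Put $\bar n=\mathbb En$, $c=\mathbb E\alpha/\mathbb E\beta$ and $N=\ell/c$. Then

$$\mathbb E[(1-N/n)\beta]=0.\tag{23}$$

As $\ell\to\infty$,

$$\beta=\frac n\ell+O(\ell^{-2}),\qquad\alpha=1-\frac{n+1}{2\ell}+O(\ell^{-2}),\qquad N=\bar n+O(\ell^{-1}).\tag{24}$$

### Convergence

Fix one client and condition on the past. Its trajectory $x_0,x_1,\dots$ is then determined, and $n$ only decides where it stops. By (3), the client's contribution to $V_c^+-V_c$ is $G/(2N)$, where

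$$G=\ell(\|x_n\|^2-\|x_0\|^2)-2N\langle h,\bar x\rangle.$$

Set $y_k=\|z\|^2-\|x_k\|^2$ and $q_k=\|e_k\|^2/\theta+2t_{k-1}$. Since $2\langle e_k,x_k\rangle=y_k-\|e_k\|^2$, identity (7) reads $\ell(y_{k-1}-y_k)=y_k-q_k$. Hence

$$\ell(y_0-y_n)=\ell\beta y_0-\sum_{k\le n}\theta^{n-k+1}q_k,\qquad\sum_{k\le n}y_k=\ell(y_0-y_n)+\sum_{k\le n}q_k,$$

where the sums start at $k=1$. Also $2\langle h,\bar x\rangle\ge\operatorname{av}(y_k-\|e_k\|^2)$. Substitute these relations in $G$ and take expectations. The term in $y_0$ vanishes by (23), which leaves

$$-\mathbb EG\ge\sum_{k=1}^Mw_k\|e_k\|^2+2\sum_{k=1}^M\pi_kt_{k-1}.\tag{25}$$

Here $M$ is the largest possible value of $n$, and

$$w_k=\mathbb E\Big[\Big(\big(1-\tfrac Nn\big)\theta^{n-k}+\tfrac N{n\ell}\Big)\mathbf 1_{n\ge k}\Big],\qquad\pi_k=\mathbb E\Big[\Big(\theta^{n-k+1}+\tfrac Nn(1-\theta^{n-k+1})\Big)\mathbf 1_{n\ge k}\Big]>0.$$

Some $w_k$ may be negative, so we compare successive $e_k$. For $k\ge1$, (1) and (4) give

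$$\langle e_k,g_k\rangle\ge\ell\big(\phi(x_k)-\phi(x_{k-1})\big)+\tfrac12\|g_k-g_{k-1}\|^2+\langle g_{k-1},g_k\rangle\ge\ell\big(\phi(x_k)-\phi(x_{k-1})\big).$$

Since $e_{k+1}=\theta(e_k+g_k/\ell)$, it follows that

$$\|e_{k+1}\|^2-\theta^2\|e_k\|^2\ge2\theta^2\big(\phi(x_k)-\phi(x_{k-1})\big).\tag{26}$$

Let $W_j=\sum_{k=j}^M\theta^{2(k-j)}w_k$ and $W_{M+1}=0$. If $W_2,\dots,W_M\ge0$, we sum (25) by parts and apply (26) and $t_k\ge\phi(x_k)$. This gives

$$-\mathbb EG\ge W_1\|e_1\|^2+2\sum_{j=1}^MC_j\,\phi(x_{j-1}),\qquad C_j=\pi_j+\theta^2\big(W_j\mathbf 1_{j\ge2}-W_{j+1}\big).\tag{27}$$

All coefficients depend only on $\ell$ and the law of $n$. We check that they are positive for large $\ell$ when $\operatorname{Var}n<\bar n$.

- For $2\le j\le M$, $W_j$ tends to $\operatorname{Cov}\big(n,(1-\frac{j-1}n)_+\big)$. This is positive, because the second argument is nondecreasing and non-constant on the support of $n$.

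- Summing the geometric series and using (23) and (24),
$$W_1=-\frac{\mathbb E[(1-N/n)\beta^2]}{\theta(1-\theta)}+\frac{\bar n}\ell+O(\ell^{-2})=\frac{\bar n-\operatorname{Var}n}{\ell}+O(\ell^{-2}).$$

- $C_j$ tends to $\mathbb E[(2-\bar n/n)\mathbf 1_{n\ge j}]\ge\mathbb P(n\ge j)\,(2-\bar n\,\mathbb E[1/n])$. This is positive, because
$$\bar n\,\mathbb E[1/n]=1+\frac{\mathbb E[(n-\bar n)^2/n]}{\bar n}\le1+\frac{\operatorname{Var}n}{\bar n}<2.$$

Thus (27) gives $-\mathbb EG\ge W_1\|e_1\|^2+C_1\sigma\|p\|^2$. The relation $z=e_1/\theta+p-g_0/\ell$ gives $\|z\|\le\|e_1\|/\theta+2\|p\|$. Summing over the clients, the conditional expectation of $V_c^+$ is at most $(1-c')V_c$ for a constant $c'>0$. This proves part 1.

### Divergence

We show that the conclusion of part 2 holds whenever

$$\Theta:=\frac{\mathbb E\alpha^2}{\mathbb E\alpha}+\frac{\mathbb E\beta^2}{2\mathbb E\beta}-1>0.\tag{28}$$

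Take $f_i(x)=\frac\mu2x^2+b_ix$, where the $b_i$ sum to zero and are not all zero, and start from $x_s^1=0$. The initial state $z_i^1=-b_i/\rho$, $p^1=0$ does not depend on $\mu$.

First let $\mu=0$, and put $e=z-p$. Conditionally on the current state, (3) and (5) give

$$\mathbb EV_c^+-V_c=\Theta\,(\mathbb E\alpha)\,\|e\|^2.$$

The scalar $Y=\sum_i(z_i/2+cp_i)$ changes by $\sum_i(c\beta_{K_i^r}-\alpha_{K_i^r})e_i$. This increment has conditional mean zero and variance $\operatorname{Var}(c\beta-\alpha)\|e\|^2$. Consider

$$V^\circ=V_c-\frac{Y^2}{m(1+2c)}=\min_{u\in\mathbb R}\Big(\tfrac14\|z-u\mathbf 1\|^2+\tfrac c2\|p-u\mathbf 1\|^2\Big).$$

It satisfies

$$\mathbb E(V^\circ)^+-V^\circ=\Theta_m\|e\|^2,\qquad\Theta_m=\Theta\,\mathbb E\alpha-\frac{\operatorname{Var}(c\beta-\alpha)}{m(1+2c)}.\tag{29}$$

Choose $m$ so large that $\Theta_m>0$.

If $e=0$, then $e^+=-2z^\perp$. The nonnegative quadratic form $\|e\|^2+\mathbb E\|e^+\|^2$ therefore vanishes only where $V^\circ$ does, so it dominates a positive multiple of $V^\circ$. Initially $V^\circ>0$, and applying (29) twice shows that $\mathbb EV^\circ$ grows exponentially. By (29) again, $\limsup_r(\mathbb E\|e^r\|^2)^{1/r}>1$.

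The conditional variance of $x_s^+$ is $4m^{-2}\operatorname{Var}(\alpha)\|e\|^2$. Here $\operatorname{Var}\alpha>0$, because $\alpha_n=\operatorname{av}(\theta^k)$ decreases strictly with $n$. This proves the claim for $\mu=0$.

To pass to $\mu>0$, note that the second moments of the state evolve by a fixed matrix $\mathcal A_\mu$, which is continuous in $\mu$. Hence

$$F_\mu(\zeta)=\sum_{r\ge1}\mathbb E|x_s^r|^2\,\zeta^{-r}=v_1^T(\zeta I-\mathcal A_\mu)^{-1}v_2$$

is a rational function, where $v_1$ and $v_2$ do not depend on $\mu$. The claim is equivalent to $F_\mu$ having a pole in $|\zeta|>1$.

Around such a pole of $F_0$, take a closed disc inside $|\zeta|>1$ whose boundary avoids the spectrum of $\mathcal A_0$. On that boundary, $F_\mu\to F_0$ uniformly. If $F_\mu$ had no pole in the disc along some sequence $\mu\to0$, the maximum principle would make $F_0$ bounded there, which is a contradiction. So the claim holds for all small $\mu>0$.

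It remains to verify (28). By (24),

$$\Theta=\frac1{2\ell}\Big(\frac{\operatorname{Var}n}{\bar n}-1\Big)+O(\ell^{-2}),$$

which proves part 2.

For $n$ uniform on $\{1,\dots,K\}$ and $\ell=K$, use $\mathbb E\alpha^2/\mathbb E\alpha\ge\mathbb E\alpha$ and pass to integrals:

$$\liminf_{K\to\infty}(\Theta+1)\ge\int_0^1\frac{1-\mathrm e^{-t}}t\,dt+\frac{\int_0^1(1-\mathrm e^{-t})^2dt}{2\int_0^1(1-\mathrm e^{-t})\,dt}.$$

The first term is at least $1-\frac14+\frac1{18}-\frac1{96}>0.795$. The second equals $1-\frac{\mathrm e}4-\frac1{4\mathrm e}>0.228$. Hence (28) holds for large $K$. ∎

## Appendix E: Proof for Theorem 4

For each client, convexity and (11) give

$$\tfrac c2\|p^+\|^2\le\big(1-\tfrac{K_0}n\big)\tfrac c2\|p\|^2+\tfrac\ell{2n}\|x_n\|^2.\tag{30}$$

Let $G^r$ be the sum of $s^2+S$ in (8) over the clients. Combining (30), (8) and (3) gives $V_c^{r+1}\le V_c^r-G^r$. Hence $\sum_rG^r\le V_c^1$.

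Put $\Lambda_0=\ell+(1+2c)/\sigma$. By (2) and (8), $\frac14\|z^r\|^2\le\Lambda_0G^r$. This proves $\sum_r\|x_s^r\|^2<\infty$.

Now suppose $n\le K_1$. Since $\|x_n\|^2\le2\|\bar x\|^2+2ns^2$, the last term of (30) is at most $2cS/\sigma+\ell s^2$. So the stacked quantity $Y^r=\frac c2\|p^r\|^2$ satisfies

$$Y^{r+1}\le(1-K_0/K_1)Y^r+\Lambda_0G^r.$$

Summation gives $\sum_rY^r\le\frac{K_1}{K_0}(1+\Lambda_0)V_c^1$. Therefore

$$\sum_rV_c^r\le\frac{K_1}{K_0}(1+2\Lambda_0)V_c^1=\Lambda'V_c^1.$$

This holds from any initial state, and the tail argument at the end of Appendix B completes the proof. ∎
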